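# Stationarity regions of multivariate mixture integer-valued threshold autoregressive processes based on binomial thinning and negative binomial thinning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the stationarity of a multivariate two-regime threshold INAR(1) process can depend on its thinning operator. One regime uses binomial thinning. The other mixes binomial and negative binomial thinning with a weight $s\in[0,1]$, which does not affect the conditional mean. We prove that two subsets of $[0,1]$ are the sets of positive recurrence and of transience of such a model if and only if they are disjoint $F_\sigma$ sets. One fixed dimension suffices, and each regime on its own can be taken stationary. For example, there is a model with rational coefficients that is stationary exactly when $s$ is rational. The operator is irrelevant in dimension one, while in dimension two we compute a stationarity boundary that moves with $s$. Finally, geometric ergodicity, unlike stationarity, always survives a small change of $s\in(0,1)$.

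## 1 Introduction

Since Tong (1983), the first question asked of a threshold model has been whether it has a stationary solution. Chan et al. (1985) answered it for the real-valued model of order one. For counts, Monteiro et al. (2012) built a threshold model on the binomial thinning operator "$\circ$" of Steutel and van Harn (1979). Yang et al. (2018) used the negative binomial operator "$\ast$" of Ristić et al. (2009), and Yang et al. (2023) treated a bivariate model. Sheng et al. (2023) let the operator itself switch:
$$X_t=\begin{cases}\phi_1\circ X_{t-1}+Z_{1,t},&X_{t-1}\le r,\\ \phi_2\ast X_{t-1}+Z_{2,t},&X_{t-1}>r.\end{cases}$$
They argue that the operator carries information which the conditional mean does not, and they name multivariate models and more general operators as the next steps.

The operator plays no part in the stationarity conditions for these models, which only bound the coefficients. The joint spectral radius condition for vector models (Kheifets and Saikkonen, 2020) is of the same kind. There is a natural reason to expect this. Thinning $x$ individuals gives a mean of order $x$ and a fluctuation of order only $\sqrt x$, so the operator appears negligible for large counts.

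Suppose, however, that the regime is set by a difference of two counts, such as patients minus available beds. When the two counts are large and nearly balanced, their difference is of order $\sqrt x$. The thinning noise then selects the regime, and the regime sets the growth rate.

We ask how far this effect can go. We fix the conditional mean and move the operator of the upper regime from "$\circ$" to "$\ast$". Theorem 3.1 lists all the ways in which the recurrence class can change along this path. The only restriction is a topological one that follows from continuity. In particular, no criterion based on the conditional mean can be necessary and sufficient for stationarity, and stationarity need not be monotone in the dispersion. Theorem 3.2 shows that the effect is already present in dimension two with positive coefficients. Theorem 3.3 gives a robustness property that every model does have.

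It is known that the error law can affect the stability of real-valued threshold models with delay or with ARCH errors (Cline and Pu, 1999, 2004). Stability is undecidable for constrained random walks (Gamarnik, 2002) and for signed Hawkes processes (Baeumer and Kresin, 2026), and Kaminski and Katoen (2015) classified the related termination problems for probabilistic programs. Those results do not identify which parameter sets can be stationarity regions.

Our proof borrows three ideas. Disjoint $F_\sigma$ hypotheses can be told apart by a sequence of tests (Cover, 1973; Dembo and Peres, 1994). A stack, or an oracle, can be stored in one real number (Siegelmann and Sontag, 1994, 1995). A noisy population system computes reliably when its counts are large (Soloveichik et al., 2008). We make a count process run such a test on its own thinning operator, using only two regimes and with immigration in every component.

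Section 2 defines the model and gives its basic properties. Section 3 states the three theorems, Section 4 gives examples, and Section 5 concludes. The proofs are in the Appendix.

## 2 The multivariate MTTINAR(1) model

**Definition 2.1.** A process $\{X_t\}$ on $\mathbb N_0^d$ is a *mixture thinning threshold INAR(1)*, or MTTINAR(1), process if
$$X_t=\begin{cases}A_0\circ X_{t-1}+Z_{0,t},&X_{t-1,1}-X_{t-1,2}\le r,\\ A_1\star_s X_{t-1}+Z_{1,t},&X_{t-1,1}-X_{t-1,2}>r,\end{cases}\tag{2.1}$$
where

1. $A_0,A_1$ are $d\times d$ matrices with entries in $[0,1)$, $r\in\mathbb N_0$ and $s\in[0,1]$;
2. $a\circ x$ is a sum of $x$ Bernoulli counting variables with mean $a$;
3. $a\star_s x$ is a sum of $x$ counting variables with mean $a$, each geometric on $\mathbb N_0$ with probability $s$ and Bernoulli otherwise (the mixed thinning of Nastić et al., 2017);
4. $(A\circ x)_i=\sum_j a_{ij}\circ x_j$, and likewise for $\star_s$;
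5. the components of $Z_{0,t}$ are Poisson and those of $Z_{1,t}$ are geometric, all with mean $\lambda>0$;
6. all counting variables and innovation components are independent.

**Remark 2.1.** We have $\star_0=\circ$ and $\star_1=\ast$. For $d=1$ we read $X_{t-1,2}$ as $0$, so that $s=1$ gives the model of Sheng et al. (2023).

Let $b_t=I\{X_{t-1,1}-X_{t-1,2}>r\}$ be the regime of step $t$. The conditional mean
$$\mathrm E(X_t\mid X_{t-1})=A_{b_t}X_{t-1}+\lambda\mathbf 1$$
is free of $s$. A counting variable of $a\star_s x$ has variance $a(1-a)+2sa^2$.

All counting variables can vanish, and the innovations have full support. Hence every transition probability is positive, and the chain is irreducible and aperiodic. It has a strictly stationary version exactly when it is positive recurrent. With the other parameters fixed, put
$$\mathcal P=\{s:\{X_t\}\text{ is positive recurrent}\},\qquad \mathcal T=\{s:\{X_t\}\text{ is transient}\}.$$
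For the remaining $s$ the chain is null recurrent.

**Proposition 2.1.** *If the joint spectral radius of $\{A_0,A_1\}$ is less than one, then $\mathcal P=[0,1]$. This is always so when $d=1$.*

**Proposition 2.2.** *For every model, $\mathcal P$ and $\mathcal T$ are disjoint $F_\sigma$ sets, that is, countable unions of closed sets.*

## 3 Stationarity regions for the MTTINAR(1) model

### 3.1 All possible regions

Call an $F_\sigma$ set $\bigcup_kF_k$ *effective* if one algorithm lists, for each $k$, rational open intervals whose union is $\mathbb R\setminus F_k$. Our main result is the converse of Proposition 2.2.

**Theorem 3.1.** *There are a dimension $d$ and nilpotent matrices $A_0(\theta)$, $\theta\in[0,1]$, and $A_1$ with the following property. For any disjoint $F_\sigma$ sets $\mathcal P,\mathcal T\subset[0,1]$ there is $\theta$ such that, for all $\lambda>0$ and $r\in\mathbb N_0$, the process (2.1) is*

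1. *positive recurrent if $s\in\mathcal P$;*
2. *transient if $s\in\mathcal T$;*
3. *null recurrent otherwise.*

*Every matrix entry is either a fixed rational number in $[0,1)$ or $\theta/2$. If both sets are effective, $\theta$ can be taken rational.*

Since the matrices are nilpotent, either regime used alone gives a finitely dependent stationary process.

The mechanism is as follows. Comparing thinned copies of a large population produces a coin whose bias determines $s$. The process tosses this coin repeatedly and tests whether $s\in\mathcal P$ or $s\in\mathcal T$. Depending on the outcome, it either risks a collapse or doubles its population and starts a longer test.

### 3.2 The bivariate case

Let $d=2$ and
$$A_0=\begin{pmatrix}\phi_1&\phi_2\\ \phi_2&\phi_1\end{pmatrix},\qquad A_1=\begin{pmatrix}\phi_3&\phi_3\\ \phi_3&\phi_3\end{pmatrix},$$
where $0<\phi_2<\phi_1$, $\rho:=\phi_1+\phi_2<1$ and $1/2<\phi_3<1$. Put
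$$\psi=\frac{\phi_1-\phi_2}{\sqrt\rho},\qquad v^2=\frac{\phi_1(1-\phi_1)+\phi_2(1-\phi_2)}{\rho},\qquad \sigma_s^2=1-\phi_3+2s\phi_3 .$$
With i.i.d. standard normal $\varepsilon_k$, let $G_1=\sigma_s\varepsilon_1$ and $G_{k+1}=\psi G_k+v\varepsilon_{k+1}$. Define
$$\mu(s)=\sum_{k\ge1}\mathrm P(G_1\le0,\dots,G_k\le0),\qquad \chi(s)=\log(2\phi_3)+\mu(s)\log\rho .$$

**Theorem 3.2.** *The process is positive recurrent if $\chi(s)<0$ and transient if $\chi(s)>0$. The function $\chi$ is continuous and strictly decreasing. For every $s^*\in(0,1)$ there are coefficients with $\chi(s^*)=0$.*

For such coefficients the model with binomial thinning throughout is transient. Changing the upper operator to negative binomial thinning makes it stationary. The extra variance throws the process deeper into the contracting regime.

### 3.3 Geometric ergodicity

**Theorem 3.3.** *For every MTTINAR(1) model, the set of $s\in(0,1)$ for which the process is geometrically ergodic is open.*

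## 4 Examples

In Examples 4.1 and 4.2 the sets are effective, so the coefficients can be taken rational.

**Example 4.1.** One model is stationary when $s$ is rational, transient when $s-\sqrt2$ is rational, and null recurrent otherwise. By Theorem 3.3, it is not geometrically ergodic for any $s\in(0,1)$.

**Example 4.2.** With $\mathcal P=\{0,1\}$ and $\mathcal T=(0,1)$, both pure operators give stationary processes and every proper mixture gives a transient one. The reverse also occurs.

**Example 4.3.** No model is stationary exactly at the irrational $s$, because the irrationals are not an $F_\sigma$ set. The possible sets of null recurrence are exactly the $G_\delta$ sets.

**Example 4.4.** Let $\mathcal T=\emptyset$. Let $\mathcal P=[0,1]$ if a given program never halts, and $\mathcal P=\emptyset$ otherwise. The proof of Theorem 3.1 computes a rational $\theta$ from the program. As a by-product, stationarity is undecidable for each fixed $s$, including $s=0$ and $s=1$.

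## 5 Conclusions

With the conditional mean held fixed, the sets of mixing weights giving positive recurrence and transience can be any two disjoint $F_\sigma$ sets, and nothing else. The operator first matters in dimension two. Geometric ergodicity is stable under small changes of a proper mixture.

The dimension in Theorem 3.1 is very large, and the matrices are sparse and exactly balanced. The theorem describes what is possible, not what is typical. We leave open whether it holds when the threshold variable is a single component, what happens when $\chi(s)=0$, and whether every open set occurs in Theorem 3.3.

## Appendix

We write $|x|$ for the $\ell^1$ norm, $\{\mathcal F_t\}$ for the natural filtration, and $\tau$ for the first $t\ge1$ with $X_t=0$. Positive constants $c,C,\delta$ may depend on the model and on $s$, but not on the state or the time. Counting variables are regarded as numbers of children, and innovations as immigrants.

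We use the random-time drift criterion (Filonov, 1989).

**(D)** Let $\mathcal K$ be a set of states of a Markov chain, $f\ge0$ and $\epsilon>0$. Suppose each $x\notin\mathcal K$ has a stopping time $T\ge1$ with $\mathrm E_xf(X_T)+\epsilon\,\mathrm E_xT\le f(x)$. Then the hitting time of $\mathcal K$ has mean at most $f(x)/\epsilon$.

An irreducible chain with finite mean return times to a finite set is positive recurrent.

### Proof of Proposition 2.1

There are a norm and $q<1$ with $\|A_bx\|\le q\|x\|$ for $b=0,1$ (Rota and Strang, 1960). Conditional variances are at most $C(1+|x|)$, so $\mathrm E_x\|X_1\|\le q\|x\|+C(1+|x|^{1/2})$. Apply (D) with $T=1$. ∎

### Proof of Proposition 2.2

Transition probabilities are polynomials in $s$. Both $u_t(s)=\mathrm P_0(\tau>t)$ and $1-u_t(s)$ are sums of path probabilities, so both are lower semicontinuous. Thus $u_t$ is continuous. Now
$$\mathcal P=\bigcup_k\Big\{s:\sum_tu_t(s)\le k\Big\},\qquad \mathcal T=\bigcup_k\{s:u_t(s)\ge1/k\text{ for all }t\}.\qquad∎$$

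### Proof of Theorem 3.1

#### Step 1. A testing machine

A *stack machine* has $J$ stacks, each holding an infinite binary sequence, and finitely many instructions. An instruction pushes a symbol, pops a symbol, or tosses a coin with heads probability $p$. The next instruction may depend on the popped symbol or on the toss. Each instruction carries a *flag*, up or down. Initially stack 1 holds a sequence $\omega$ and the other stacks hold zeros. Two stacks simulate a tape, so such a machine can run any coin-tossing Turing machine with constant overhead.

For $c_0\in(0,1)$, let $\alpha(u)$ be the probability that the flag is up after $N$ instructions for all $N\in[c_0u,u]$. Let $\beta(u)$ be the probability that it is up for some such $N$.

**Lemma A.1.** *There is one machine with the following property. For disjoint $F_\sigma$ sets $\mathcal P',\mathcal T'\subset[0,1]$ there is $\omega$, eventually zero if the sets are effective, such that for all $p$ and $c_0$:*

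1. *if $p\in\mathcal P'$, then $\alpha(u)\to1$;*
2. *if $p\in\mathcal T'$, then $\beta(u)\le u^{-2}$ for large $u$;*
3. *otherwise there are arbitrarily large $u_0$ with $\alpha(u)\ge9/10$ on $[u_0,e^{u_0^2}]$, and arbitrarily large $u_0$ with $\beta(u)\le u^{-2}$ on $[u_0,e^{u_0^2}]$.*

*Proof.* Write $\mathcal P'=\bigcup_{k\text{ odd}}F_k$ and $\mathcal T'=\bigcup_{k\text{ even}}F_k$ with $F_k$ closed. Choose $\omega$ so that a fixed universal Turing machine, reading $\omega$, lists for each $k$ rational open intervals with union $\mathbb R\setminus F_k$. In general $\omega$ is a copying program followed by the list. In the effective case it is a program followed by zeros.

Let $O_{k,\nu}$ be the union of the intervals listed for $k$ in the first $\nu$ steps. Put $y_0=0$ and
$$a_{k,\nu}(p)=\min\{1,\nu\operatorname{dist}(p,\mathbb R\setminus O_{k,\nu})\},\qquad x_\nu=1+\sum_{k=1}^\nu\prod_{i=1}^ka_{i,\nu},\qquad y_\nu=\min\{x_\nu,\;y_{\nu-1}+\tfrac14\}.$$
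Then $y_\nu$ is $\nu^3$-Lipschitz in $p$, and it is nondecreasing in $\nu$ with increments at most $1/4$. Note that $a_{k,\nu}(p)$ is always $0$ if $p\in F_k$, and is eventually $1$ otherwise. Hence $y_\nu(p)$ eventually equals the least $k$ with $p\in F_k$, and tends to infinity if there is no such $k$.

Say that $\nu$ has *odd type* or *even type* if $y_\nu(p)$ is within $1/8$ of an odd or an even integer. In case 1 all large $\nu$ have odd type. In case 2 they have even type. In case 3 both types occur infinitely often.

Let $t_0=1$, $t_{\nu+1}=2^{2^{t_\nu}}$ and $\nu(j)=\max\{\nu:t_\nu\le j\}$. In round $j=1,2,\dots$ the machine tosses $j$ coins and computes the frequency $\hat p_j$ of heads. It then sets the flag up if $y_{\nu(j)}(\hat p_j)$ is at distance less than $1/2$ from an odd integer, and down otherwise. The flag stays fixed until the next round ends.

The computation uses rational arithmetic and takes time polynomial in $j$, uniformly in $\omega$. So for large $u$, the flags for $N\in[c_0u,u]$ were set in rounds $j\in[u^c,u]$. Hoeffding's inequality gives $\mathrm P(|\hat p_j-p|>j^{-1/4})\le2e^{-2\sqrt j}$, and $\nu(j)^3j^{-1/4}\le1/4$ for large $j$.

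Thus, for large $u$, we have $1-\alpha(u)\le u^{-2}$ if $\nu(j)$ has odd type in all these rounds, and $\beta(u)\le u^{-2}$ if it has even type in all of them. This proves cases 1 and 2. For case 3 take $u_0=t_\nu^{1/c}$ with $\nu$ large and of the required type, and note that $e^{u_0^2}<t_{\nu+1}$. ∎

#### Step 2. A labelled graph

We use *registers* $M,W,R,R'$ and $U_j,V_j$ for $j\le J$. A stack $a_1a_2\dots$, with $a_1$ on top, is represented by
$$(U_j-V_j)/M=\sum_i2a_i3^{-i}.$$
This number lies in $[0,1/3]$ if $a_1=0$ and in $[2/3,1]$ if $a_1=1$. We take $\theta=\sum_i2\omega_i3^{-i}$.

We build a finite directed graph. Each edge $e$ has three attributes:

- a label in $\{0,1\}$, with different labels on edges leaving the same node;
- an *update*, which is a nonnegative matrix $B_e$ acting on the registers;
- two *outputs*, which are nonnegative linear forms in the registers, evaluated before the update.

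The next label is meant to be $1$ when the first output exceeds the second.

Except as specified below, an update multiplies $W$ by $\gamma=2^{-900}$ and fixes the other registers. If the head of $e$ has a single outgoing edge, the outputs of $e$ are $(M/2,0)$ or $(0,M/2)$ according as that edge is labelled $1$ or $0$. We call such a label *forced*. Outputs not specified are $(0,0)$.

The graph consists of $n$ *frames*. Frame $q$ begins with a *header*, a path of $n+4$ edges labelled $0^{\,n-q+1}1^{\,q+2}0$. A path through the frame may then have up to two further edges. The frames are as follows.

1. **Start path.** This is three consecutive headers. Its first node is the *entrance*. Its last edge, the *load edge*, sets $(M,W,U_1)\leftarrow(2M,2M,2\theta M)$ and sets all other registers to zero. It leads to the clock frame of the first instruction.
2. **Clock frames,** one for each instruction. The last header edge has outputs $(W/2,0)$. It is followed by an edge labelled $1$ to the action frame of the instruction, and by an edge labelled $0$. If the latter is used, the clock *rings*. That edge leads to the entrance if the flag of the instruction is down, and to the verdict frame if it is up.
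3. **Action frames,** one for each instruction, each leading to the clock frame of the next instruction.
   - *Push $a$ on stack $j$.* The last header edge sets $U_j\leftarrow(U_j+2aM)/3$ and $V_j\leftarrow V_j/3$.
   - *Pop stack $j$.* The last header edge has outputs $(U_j/2,\;V_j/2+M/4)$. It is followed by edges labelled $a=0,1$, which set $U_j\leftarrow3U_j$ and $V_j\leftarrow3V_j+2aM$.
   - *Toss.* The last of the header edges labelled $1$ sets $R\leftarrow M$ and $R'\leftarrow M$. The final header edge has outputs $(R/2,R'/2)$. It is followed by an edge labelled $1$ (tails) and an edge labelled $0$. The latter again has outputs $(R/2,R'/2)$, and is followed by edges labelled $1$ (tails) and $0$ (heads).
4. **Verdict frame.** This is a toss frame. Heads leads to the exit path and tails to the entrance.
5. **Exit path.** This is three consecutive headers, ending at a node with no outgoing edge.

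All entries of $B_e$ are at most $3$. The column sums of $B_e$, with the outputs included, are at most $7$.

Put $L=2n+12$. Every path of length $L$ contains a complete header. A word $01^k0$ with $k\ge3$ can be read only at the end of the header of frame $k-2$. Hence all paths with a given label $h\in\{0,1\}^L$ end at the same node, which we call the node of $h$. Let $e(h,b)$ be the edge labelled $b$ leaving the node of $h$, when this node and this edge exist. The words $0^L$ and $1^L$ have no node.

#### Step 3. The matrices

Besides components 1 and 2, the process has components $(h,i,k)$, where $h\in\{0,1\}^L$, $i$ is a register and $k\in\{1,2,3,4\}$. The components with a given $h$ form *block* $h$. Write $hb$ for the last $L$ symbols of $h$ followed by $b$.

If $e=e(h,b)$ exists, column $(h,j,l)$ of $A_b$ has

- the entry $B_e(i,j)/4$ in each row $(hb,i,k)$;
- the coefficients of register $j$ in the two outputs of $e$, in rows 1 and 2.

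All other entries are zero. The entries lie in $[0,3/4]$, and $\theta$ occurs only in $A_0$, as $\theta/2$. After $L$ applications of $A_b$, all mass is in block $b^L$ or in components 1 and 2. So $A_b^{L+1}=0$.

Let $H_0$ be arbitrary and $H_t=H_{t-1}b_t$. From now on a *state* means a value of the Markov chain $(X_t,H_t)$, and its node is the node of $H_t$. The law of $\{X_t\}$ does not depend on $H_0$.

Step $t$ *uses* the edge $e(H_{t-1},b_t)$. If there is no such edge, step $t$ is a *collapse*. Between collapses the node follows the graph. Let $B_t$ be the update used at step $t$, with zero update and zero outputs at a collapse.

The current registers are $Y_t(i)=\sum_kX_t(H_t,i,k)$, which we also write as $M_t$, $W_t$, and so on. Individuals in blocks other than $H_t$ are *strays*. Let $g_t$ be their number, and let $\eta_t$ count the individuals at time $t$ who are immigrants or children of strays. Then $g_t\le\eta_t$, and $|X_t|=\eta_t$ at a collapse.

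Apart from those $\eta_t$ individuals, $Y_t$ has conditional mean $B_tY_{t-1}$, and components 1 and 2 have the outputs as their conditional means. The conditional variances are at most $C$ times the number of contributing parents.

The descendants at time $t+L$ of any individual alive at time $t$ lie in block $H_{t+L}$ or in components 1 and 2. So strays at time $t+L$ descend from immigrants of the last $L$ steps. It follows that, for $j\ge0$,
$$\mathrm E(g_{t+j}+\eta_{t+j+1}\mid\mathcal F_t)\le C\,(1+g_tI\{j<L\}).\tag{A.1}$$
For a stopping time $T$ and $t>L$, the event $\{T\ge t-L\}$ belongs to $\mathcal F_{t-L-1}$. Therefore
$$\mathrm E\sum_{t=L+1}^T\eta_t\le C\sum_{t>L}\mathrm P(T\ge t-L)=C\,\mathrm ET.\tag{A.2}$$

Call step $t$ *quiet* if $Z_{0,t}=Z_{1,t}=0$. This has a fixed probability $\delta_0>0$, independently of the past. After $L$ quiet steps there are no strays.

#### Step 4. The clock, the coin and one phase

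**Lemma A.2.** *Start in a clock or action frame, and let $T$ be the first step at which there is a ring or a collapse. For integers $t_1,t_2\ge0$,*
$$\mathrm P(T>t_1+t_2)\le C\{1+\gamma^{t_1}(W_0+g_0)\}e^{-ct_2}.$$

*Proof.* Put $K_t=W_t+g_t$. Until $T$, the mean of $W$ is multiplied by $\gamma$ at each step, and $W$ gains at most $\eta_t$ further individuals. By (A.1),
$$\mathrm E(K_t;T>t)\le C_1\gamma^tK_0+C_1 .$$
Choose $\ell\ge2L$ with $C_1\gamma^\ell\le1/4$.

Suppose $K_0\le4C_1$. With probability at least some $\delta\in(0,1/2]$, the individuals counted by $K_0$ are childless and the next $\ell$ steps are quiet. Components 1 and 2 are then empty when the next clock header is completed, so $T\le\ell$.

Put $\Lambda=2C_1/\delta$. Considering the cases $K_0\le4C_1$ and $K_0>4C_1$ separately gives
$$\mathrm E(K_\ell+\Lambda;T>\ell)\le(1-\delta/2)(K_0+\Lambda).$$
Iterate this inequality from time $t_1$. ∎

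By Lemma A.2 and Jensen's inequality, the time to the next collapse or visit to the entrance has mean at most $C\log(2+|X_0|)$. From the entrance it has mean at most $C\log(2+M_0+g_0)$, because the load edge discards the other registers.

Define
$$p(s)=\frac14+\frac1{2\pi}\arcsin\frac{3/2+s}{\sqrt{(7/2+s)(5+s)}} .$$
This function is strictly increasing on $[0,1]$, with values in $(1/4,1/3)$.

**Lemma A.3.** *Suppose the next step uses the edge of a toss frame that sets $R$ and $R'$, and $M_0=m\ge1$. The probability of heads differs from $p(s)$ by at most $C(1+g_0)m^{-1/4}$.*

*Proof.* Heads means that the next four labels are $1,0,0,0$. The first is given. The second is forced, and fails with probability at most $C(1+g_0)/m$. We may therefore carry out steps 2 and 3 in regime $0$, and ask whether $X_{t,1}-X_{t,2}\le r$ for both $t=2$ and $t=3$.

This pair of differences is a sum of $m$ i.i.d. vectors $(\zeta,\zeta')$, one for each individual of $M$, plus a remainder due to strays and immigrants. The remainder has mean absolute value at most $C(1+g_0)$. The vector $(\zeta,\zeta')$ is centred and has finite third moments.

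Step 1 is in regime $1$. Each individual puts into $R$, and independently into $R'$, a number of children with mean $1$ and variance $4(3/16+s/8)$. The difference of the two numbers has variance $3/2+s$. Binomial thinning by $1/2$ adds variance $2$ to $2\zeta$, and also to $2\zeta'$. Carrying $R$ and $R'$ through step 2 adds a further $3/2$ to the variance of $2\zeta'$. Hence
$$\operatorname{Var}(2\zeta)=\tfrac72+s,\qquad\operatorname{Var}(2\zeta')=5+s,\qquad\operatorname{Cov}(2\zeta,2\zeta')=\tfrac32+s .$$
The corresponding Gaussian quadrant probability is $p(s)$.

The multivariate Berry–Esseen bound is $O(m^{-1/2})$ uniformly over convex sets (Bentkus, 2003). The remainder exceeds $m^{1/4}$ with probability at most $C(1+g_0)m^{-1/4}$. Shifting the quadrant by $m^{1/4}+r$ changes the Gaussian probability by $O(m^{-1/4})$. ∎

A state is *ready of size $m$* if the next step uses the load edge, $M=m$ and $g\le m^{1/10}$. Ready states of every size exist. The *phase* started at such a state

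- *advances* if, with no collapse and no visit to $X=0$, the chain returns to the tail of the load edge in a ready state of size in $[3m/2,3m]$;
- *exits* if the chain reaches the exit path before any collapse and before the entrance;
- *fails* otherwise.

An exit is always followed by a collapse before the next visit to the entrance.

**Lemma A.4.** *Let $\alpha,\beta$ refer to $p=p(s)$ and a suitable $c_0$. There is $\epsilon(m)=Cm^{-c}$ such that, from every ready state of size $m\ge2$,*
$$\mathrm P(\text{failure})\le\epsilon(m),\qquad \tfrac14\alpha(\log m)-\epsilon(m)\le\mathrm P(\text{exit})\le\tfrac13\beta(\log m)+\epsilon(m).$$
*Moreover, the probability that the phase exits, the next $3n+13$ steps are quiet, and $X\neq0$ at their end is at most $\epsilon(m)$.*

*Proof.* We may assume that $m$ is large. Put $t^*=\lfloor(\log m)/200\rfloor$, so that $7^{t^*}\le m^{0.01}$.

*Tracking the registers.* Define ideal registers along the realised path by $\bar Y_t=B_t\bar Y_{t-1}$, where $\bar Y_0$ has $M=m$ and zeros elsewhere. The load edge reads only $M$, so (A.1) gives $\mathrm E|Y_t|\le Cm^{1.01}$ for $1\le t\le t^*$. The new error made at any one of these steps thus has mean absolute value at most $Cm^{0.505}$. Later steps magnify it by at most $7^{t^*}$.

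By Markov's inequality and (A.1), there is an event $\Gamma$ of probability at least $1-Cm^{-0.08}$ on which

- for $1\le t\le t^*$, the registers and components 1 and 2 are within $m^{0.6}$ of their ideal values;
- for $L\le t\le t^*$, we have $g_t\le m^{0.1}$.

*Correct labels.* During the phase the ideal value of $M$ is $2m$. The ideal outputs differ by at least $m/2$ before a forced label, and by at least $m/6$ before a pop. By induction, on $\Gamma$ and up to time $t^*$, all forced labels and all pops are correct. So the chain executes the machine, and no collapse occurs before the end of the exit path.

*The time of the ring.* The first ideal output of a clock header completed at step $t$ is $m\gamma^{t-2}$. This exceeds $m^{0.7}$ for $t\le c\log m$, so on $\Gamma$ the clock does not ring that early.

Now apply Lemma A.2 from time $1$ with $t_1=t_2=\lfloor t^*/3\rfloor$. Since $\gamma^{t_1}\le C/m$, the clock rings by time $1+2t^*/3$, except with probability $Cm^{-c}$. The rest of the phase, including the exit path if it is taken, has bounded length and ends before $t^*$. Each instruction takes at most $L$ steps. So the number $N$ of instructions executed before the ring lies in $[c_0\log m,\log m]$.

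*The tosses.* By Lemma A.3, we can couple the tosses successively with independent coins of bias $p(s)$, using one sequence for the machine and one further coin for the verdict. We stop the coupling if $M_t<m$, which does not happen on $\Gamma$. The probability of any mismatch is at most
$$\sum_{t\le t^*}Cm^{-1/4}\,\mathrm E(1+g_t)\le Cm^{-0.15}\log m .$$

Outside these exceptional events, the phase exits if the flag is up after $N$ instructions and the verdict coin shows heads. Otherwise it advances. Since $1/4<p(s)<1/3$, the displayed bounds follow.

Finally, on the same event, a quiet passage along the $3n+12\ge L$ edges of the exit path leaves no strays. The quiet collapse that follows gives $X=0$. ∎

#### Step 5. Arbitrary initial states

Fix $m_0\ge2$, and let $\mathcal G$ be the set of ready states of size at least $m_0$.

**Lemma A.5.**

1. *There is $C_0$ such that, from every state, the chain almost surely reaches $\mathcal G$ or $\{|X|\le C_0\}$.*
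2. *If the exit probability is at least $1/5$ throughout $\mathcal G$, then $\{X_t\}$ is positive recurrent.*

*Proof.* Put $\mathcal G'=\mathcal G$ for part 1 and $\mathcal G'=\emptyset$ for part 2. We first show:

$(*)$ From any state at the entrance, with probability at least $\delta>0$, a collapse or a visit to $\mathcal G'$ occurs before the next visit to the entrance.

With probability $\delta_0^{3n+11}$ the next $3n+11$ steps are quiet. Unless one of them is a collapse, the chain is then at the tail of the load edge, with no strays and with component 1 empty. So it is in a ready state.

If the size of that state is at least $m_0$, we are done, using the hypothesis in part 2. If the size is less than $m_0$, then with probability bounded below the individuals of $M$ are childless and $n+5$ more steps are quiet. All labels are then $0$, which causes a collapse within the next header. This proves $(*)$.

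Let $T$ be the first $t>L$ at which there is a collapse or a visit to $\mathcal G'$. Let $T_0<T_1<\cdots$ be the visits to the entrance from time $L$ on, and put $N_t=M_t+g_t$. By $(*)$,
$$\mathrm P(T_k<T)\le(1-\delta)^k .$$
Since $\mathrm E|X_L|\le C(1+|X_0|)$, the bound following Lemma A.2 gives $\mathrm E\min(T_0,T)\le C\log(2+|X_0|)$.

Up to the next collapse or visit to the entrance, the load edge is used at most once. Every other edge preserves the mean of $M$, apart from the $\eta_t$ additional individuals. Hence (A.1), (A.2) and the bounds on the mean duration give, by induction,
$$\mathrm E(N_{T_k};T_k<T)\le C^{k+1}(1+|X_0|).$$
Using the Cauchy–Schwarz inequality and the concavity of $\log^2(e+x)$, we obtain
$$\begin{aligned}\mathrm ET&\le C\log(2+|X_0|)+C\sum_{k\ge0}\mathrm E\{\log(e+N_{T_k});T_k<T\}\\&\le C\sum_{k\ge0}(1-\delta)^{k/2}\{k+\log(2+|X_0|)\}\le C\log(2+|X_0|).\end{aligned}$$

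Let $f=|X|$ outside $\mathcal G'$ and $f=0$ on $\mathcal G'$. At time $T$ we have $f\le\eta_T$, so its mean is at most $C\,\mathrm ET$ by (A.2). Therefore (D) applies with $\epsilon=1$ and $\mathcal K=\mathcal G'\cup\{|X|\le C_0\}$, for large $C_0$. This proves part 1. In part 2 it gives finite mean return times to $\{|X|\le C_0\}$, because $\mathrm E|X_1|<\infty$. ∎

#### Step 6. The three cases

Apply Lemma A.1 to $\mathcal P'=p(\mathcal P)$ and $\mathcal T'=p(\mathcal T)$. The map $p$ extends to a computable increasing homeomorphism of $\mathbb R$. So these sets are disjoint and $F_\sigma$, and they are effective when $\mathcal P$ and $\mathcal T$ are. In that case $\omega$ is eventually zero and $\theta$ is rational.

A *run* is a sequence of phases started in $\mathcal G$ and continued as long as they advance. At each advance the logarithm of the size increases by an amount in $[\log(3/2),\log3]$. Take $m_0$ so large that

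- every phase started in $\mathcal G$ advances with probability at least $1/2$;
- the sum of the terms $\epsilon(m)$ along any run is at most $\epsilon_0:=\delta_0^{3n+13}/4$.

*Case $s\in\mathcal P$.* Here $\alpha(u)\to1$. After enlarging $m_0$, the exit probability is at least $1/5$ on $\mathcal G$. Lemma A.5 gives positive recurrence.

*Case $s\in\mathcal T$.* Given that it is reached, the $k$th phase of a run does not advance with probability at most $\min(1/2,Ck^{-2})$. So with positive probability the run continues for ever, and $X$ never visits $0$. The chain is transient.

*Case $s\notin\mathcal P\cup\mathcal T$.* An infinite run would contain infinitely many phases with $\alpha(\log m)\ge9/10$. All but finitely many of them advance with probability at most $4/5$. Hence every run ends almost surely, and it ends by an exit with probability at least $1-\epsilon_0$.

By the last assertion of Lemma A.4, the chain started in $\mathcal G$ visits $X=0$ with probability at least $\delta_0^{3n+13}(1-\epsilon_0)-\epsilon_0>0$. From $\{|X|\le C_0\}$ it jumps to $0$ with probability bounded below. Lemma A.5 now gives $\inf_x\mathrm P_x(\tau<\infty)>0$, so the chain is recurrent.

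To exclude positive recurrence, fix a state in $\mathcal G$. Take a large $u_0$ with $\beta(u)\le u^{-2}$ on $[u_0,e^{u_0^2}]$. The run reaches $\log m\ge u_0$ within $3u_0$ phases, with probability at least $2^{-3u_0}$. It then continues until $\log m>e^{u_0^2}$ with probability at least $1-C/u_0-2\epsilon_0\ge1/4$. This takes at least $e^{u_0^2}/2$ phases. Hence
$$\mathrm E\tau\ge2^{-3u_0}e^{u_0^2}/8 .$$
As $u_0$ is arbitrarily large, $\mathrm E\tau=\infty$, and the chain is null recurrent. ∎

### Proof of Theorem 3.2

*Properties of $\chi$.* Let $T_*=\min\{k\ge1:G_k>0\}$, so that $\mu(s)=\mathrm ET_*-1$. If $T_*>k$, then either $\sum_{i\le k}|G_i|\le\delta k$ or $\sum_{i\le k}G_i\le-\delta k$. The joint density of $(G_1,\dots,G_k)$ is at most $C^k$, and $\operatorname{Var}\sum_{i\le k}G_i\le Ck$. For small $\delta$, both events therefore have exponentially small probability. The bound is locally uniform in $\sigma_s>0$, $v>0$ and $\psi\in[0,1)$, so $\mu$ is finite and continuous in these parameters.

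On $\{\varepsilon_1<0\}$, every $G_k$ decreases as $\sigma_s$ increases. So each term of $\mu$ is nondecreasing in $s$, and the second is strictly increasing.

Fix $\phi_3$ and $\phi_1/\phi_2$. As $\rho\to0$ we have $\chi(s^*)\to-\infty$, since $\mu\ge1/2$. As $\rho\to1$, $\mu$ stays bounded and $\chi(s^*)\to\log(2\phi_3)>0$. Thus $\chi(s^*)=0$ for some $\rho$.

*One cycle.* Put $S_k=X_{k,1}+X_{k,2}$ and $D_k=X_{k,1}-X_{k,2}$. Start with $D_0>r$ and $S_0=m$ large, and let $T=\min\{k\ge1:D_k>r\}$. Up to time $T$ the chain agrees with the chain that takes one upper step and then only lower steps. We work with the latter.

Put $m_k=2\phi_3\rho^{k-1}m$ and $K=\lfloor c\log m\rfloor$, with $c$ so small that $m_K\ge m^{0.9}$. The recursions for the first two moments give $\mathrm E(S_k-m_k)^2\le Cm$. So the event
$$\Gamma=\{|S_k-m_k|\le m^{0.6}\text{ for }1\le k\le K\}$$
fails with probability at most $CKm^{-0.2}$.

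Given the past, $D_k$ is a sum of independent variables with bounded third moments. For $k=1$ its mean is $0$ and its variance is $\sigma_s^2m_1+O(1)$. For $k\ge2$ its mean is $(\phi_1-\phi_2)D_{k-1}$ and its variance is $\rho v^2S_{k-1}+O(1)$.

Put $\tilde G_k=(D_k-r)/\sqrt{m_k}$. By the Berry–Esseen theorem, the conditional law of $\tilde G_k$ is within Kolmogorov distance $Cm^{-0.3}$ of the corresponding transition law of $\{G_k\}$. This holds for $k=1$, and for $k\ge2$ whenever $|S_{k-1}-m_{k-1}|\le m^{0.6}$.

The probability that $\{G_k\}$ stays nonpositive for a given number of steps is monotone in its starting point. Replacing the transitions one at a time therefore gives
$$|\mathrm P(T>k)-\mathrm P(T_*>k)|\le CKm^{-0.2},\qquad k\le K .$$
Let $\Delta=\log(2\phi_3)+(T\wedge K-1)\log\rho$. Uniformly in the initial state, as $m\to\infty$,
$$\mathrm E\Delta\to\chi(s),\qquad\mathrm E\Delta^2\le C,\qquad\mathrm P(T>K)\le Cm^{-c}.$$
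On $\Gamma$ we have $\log(S_{T\wedge K}/m)=\Delta+O(m^{-0.3})$.

*The case $\chi(s)<0$.* Take $f(x)=\log(1+|x|)$. Its increment up to time $T\wedge K$ is at most $\log(1+\sum_{k\le K}S_k/m)$, which has a bounded second moment. So the complement of $\Gamma$ contributes at most $o(1)$, and the mean increment is at most $\chi(s)/2$ for large $m$. Also $\mathrm E(T\wedge K)\le C$.

From a large state in the lower regime, Jensen's inequality shows that one step has mean increment at most $\frac12\log\rho$. Now (D) gives positive recurrence.

*The case $\chi(s)>0$.* Call a cycle *good* if $\Gamma$ holds and $T\le K$. Start at size $m$ and follow successive cycles. Let $\Xi_j$ be the sum of the conditionally centred variables $\Delta$ over the first $j$ cycles. Stop this martingale at the first cycle that is not good, or when $\Xi_j<-\frac12\log m-j\chi(s)/4$.

For large $m$, until stopping, the logarithm of the size after $j$ cycles is at least
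$$\log m+j\chi(s)/2+\Xi_j\ge\tfrac12\log m+j\chi(s)/4 .$$
The probability of stopping for the first reason is thus at most $C\sum_j(m^{1/2}e^{j\chi(s)/4})^{-c}$. By the Hájek–Rényi inequality for martingales, the probability of stopping for the second reason is at most $C\sum_j(\log m+j)^{-2}$. Both bounds tend to zero as $m\to\infty$. A good cycle does not visit $0$, so the chain is transient. ∎

### Proof of Theorem 3.3

Fix $s\in(0,1)$ and a coefficient $a\in(0,1)$. For complex $z$, let $F_z$ be $(1-z)$ times the Bernoulli law plus $z$ times the geometric law, both with mean $a$. Let $Q_{x,z}$ be its $x$-fold convolution, so that $Q_{x,s}$ is the law of $a\star_sx$. We claim that, for some $\delta>0$,
$$\sup_{x\ge1}\ \sup_{|z-s|\le\delta}\ \sum_k\frac{|Q_{x,z}(k)|^2}{Q_{x,s}(k)}<\infty.\tag{A.3}$$

Let $\Psi_z(w)=\sum_kF_z(k)e^{wk}$. Take $|t|\le t_0$ with $t_0$ small, and $|\vartheta|\le\pi$. Since $F_s$ has full support, $|\Psi_s(t+i\vartheta)|\le\Psi_s(t)e^{-c\vartheta^2}$. Since $F_0$ and $F_1$ have the same mean, $|\Psi_z(w)-\Psi_s(w)|\le C\delta|w|^2$ at $w=t+i\vartheta$. For small $\delta$ it follows that
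$$|\Psi_z(t+i\vartheta)|\le\Psi_s(t)\exp(-c\vartheta^2/2+C\delta t^2).$$

Suppose $|k/x-a|\le\epsilon$, with $\epsilon$ small and fixed. Choose $t$ with $\Psi_s'(t)/\Psi_s(t)=k/x$, and put $I=tk/x-\log\Psi_s(t)$. Both $I$ and $t^2$ are of exact order $(k/x-a)^2$. Fourier inversion gives
$$|Q_{x,z}(k)|\le Cx^{-1/2}e^{-xI+C\delta xt^2},\qquad Q_{x,s}(k)\ge cx^{-1/2}e^{-xI}.$$
The second bound is the local limit theorem for the tilted law at its mean. It is uniform in $t$ because of the Gaussian bound on $|\Psi_s|$. For small $\delta$, these $k$ contribute to (A.3) at most
$$C\sum_kx^{-1/2}e^{-c(k-xa)^2/x}\le C .$$

For the remaining $k$ we use $|F_z|\le(1+C\delta)F_s$, which holds because $0<s<1$. By Chernoff's bound, their contribution is at most $2(1+C\delta)^{2x}e^{-cx}$, which is at most $2$ for small $\delta$. This proves (A.3).

The map $z\mapsto Q_{x,z}/Q_{x,s}-1$ into $L^2(Q_{x,s})$ is holomorphic and vanishes at $s$. By (A.3) and the Schwarz lemma, its norm is at most $C|z-s|$, uniformly in $x$.

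One step of (2.1) is a function of $d^2$ independent thinned counts and of innovations whose law is free of $s$. So the transition probabilities satisfy, for real $s'$ near $s$,
$$\sup_x\sum_y\frac{P_{s'}(x,y)^2}{P_s(x,y)}\le e^{C(s'-s)^2}.$$
For the chain started at $0$, the Cauchy–Schwarz inequality then gives
$$\mathrm P^{s'}(\tau>t)\le e^{C(s'-s)^2t/2}\,\mathrm P^{s}(\tau>t)^{1/2}.$$
An irreducible aperiodic chain on a countable space is geometrically ergodic if and only if the return time to one state has an exponential moment (Meyn and Tweedie, 2009, Chapter 15). By the last inequality, this property passes from $s$ to all nearby $s'$. ∎
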